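# A Short Comparison Proof of Stationarity for Generalized Compound Gaussian Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compound Gaussian priors lead to nonconvex estimation problems in two blocks of variables. Lyons, Raj, and Cheney solve these problems with generalized compound Gaussian least squares (G-CG-LS) and prove that its limit points are stationary. We give a short, self-contained proof of their theorem for projected and proximal gradient updates, with fixed or backtracking step sizes. The proof compares the cost change in one step with the value of a quadratic model at an arbitrary feasible point, and then takes a single limit. It does not need successive iterates to approach one another, and it uses no continuity or fixed-point property of the updates. The coercivity assumption of the original theorem turns out to be unnecessary.

**Index Terms.** Inverse problems, block coordinate descent, proximal gradient methods, stationary points.

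## Nomenclature

| Symbol | Meaning |
|---|---|
| $\odot$ | Entrywise product |
| $A_v$ | The matrix $A\,\mathrm{Diag}(v)$ |
| $\lVert\cdot\rVert$ | Euclidean norm of a vector, spectral norm of a matrix |
| $\overline{\mathfrak Z}$ | Closure of the set $\mathfrak Z$ |
| $x=(u,z)$ | Gaussian and scale variables taken together |

## I. Introduction

Recovering a signal from few noisy linear measurements, as in tomography and compressive sensing, requires prior information about the signal. Lyons, Raj, and Cheney [1] supply it through a compound Gaussian (CG) distribution. They minimize the resulting cost with an alternating algorithm, G-CG-LS, which they then unroll into a neural network. Their main theorem [1, Thm. 2] states that all limit points of G-CG-LS are stationary.

Most proofs of such statements follow the displacement of the iterates. The proof in [1], which builds on [2]–[4], shows that the displacements vanish, that a limit point is therefore a fixed point of the update, and that fixed points are stationary. Vanishing displacements or residuals also drive the analysis of block methods with several inner steps [5] and recent analyses under local smoothness assumptions [6]–[8].

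The shortest argument known to us, that of Razaviyayn, Hong, and Luo [9, Thm. 1], follows cost values instead. It requires each step to minimize a continuous global upper bound of the cost. The quadratic models of G-CG-LS need not be upper bounds. With an Armijo step or a long fixed step, the model can lie below the cost even at the accepted point.

### A. Contributions

This paper shows that an argument based on cost values nevertheless proves the whole theorem. Specifically, we:

1. Establish one comparison inequality, Lemma 1, for all four combinations of update and step size rule in [1].
2. Deduce the theorem by taking a limit in that inequality. One lemma replaces the five lemmas and one proposition used in [1], and no outside descent or convergence result is invoked.
3. Remove the coercivity assumption and extend the proximal gradient case to nonconvex regularizers, with no additional argument.

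## II. Background

The measurements are $y=Ac+\nu$, where $A\in\mathbb R^{m\times n}$ is known, $c$ is the signal, and $\nu$ is white Gaussian noise.

### A. Compound Gaussian Prior

A CG prior [1], [10] writes $c=z\odot u$, with a Gaussian vector $u$ and an independent nonnegative scale vector $z$. Maximum a posteriori estimation of $(u,z)$ gives a least squares problem with a quadratic penalty on $u$ and a regularizer $\mathcal R$ on $z$.

### B. Upper-Bound Minimization

Suppose that each step of an algorithm minimizes a model that lies above the cost and touches it at the current point. The next cost is then at most the model's value at any feasible point. In the limit, this says that a limit point minimizes its own model, which implies stationarity [9, Thm. 1].

Our proof uses this idea with a weaker requirement. It is enough that the accepted step achieve a fixed positive fraction of the decrease predicted by the model. Conditions of this kind are familiar from trust-region methods [11].

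## III. Iterative Algorithm: G-CG-LS

Let $\mathfrak Z\subseteq[0,\infty)^n$ be convex, let $\mathcal R:\mathfrak Z\to\mathbb R$, and let $P_u$ be symmetric positive definite. The cost is

$$
F(u,z)=f(u,z)+\mathcal R(z),\qquad f(u,z)=\tfrac12\|y-A(z\odot u)\|^2+\tfrac12u^TP_u^{-1}u. \tag{1}
$$

We set $\mathcal R=+\infty$ outside $\mathfrak Z$ and take this extension to be lower semicontinuous. Equivalently, the sublevel sets of $F$ are closed, a property on which [1, Lemma 5] also relies. Without it, the updates may be undefined and limit points may fall outside the domain. The set $\mathfrak Z$ itself need not be closed, so regularizers such as $\|\log z\|^2$ on $(0,\infty)^n$ are included.

Let $\mathcal T(z)=\arg\min_u f(u,z)$ be the Tikhonov solution. As in the convergence analysis of [1], it is computed exactly. Starting from $z_0\in\mathfrak Z$ and $u_0=\mathcal T(z_0)$, G-CG-LS passes from $x_k=(u_k,z_k)$ to $x_{k+1}$ in two stages:

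1. Holding $u_k$ fixed, apply $J\ge1$ scale steps to $z_k$ to obtain $z_{k+1}$.
2. Set $u_{k+1}=\mathcal T(z_{k+1})$.

We write $S=\{x:F(x)\le F(x_0)\}$, a closed subset of $\mathbb R^n\times\mathfrak Z$.

### A. Scale Variable Update Methods

A scale step uses either projected gradient descent (PGD) or iterative shrinkage and thresholding (ISTA). To describe both at once, split $F=s+h$, where

$$
(s,h)=(F,0)\ \text{ for PGD},\qquad (s,h)=(f,\mathcal R)\ \text{ for ISTA}.
$$

A step of size $\eta$ from $x=(u,z)$ replaces $z$ by the minimizer $z^+$, over $w\in\overline{\mathfrak Z}$, of

$$
Q_\eta(w;x)=\langle\nabla_zs(x),w-z\rangle+h(w)-h(z)+\frac{\|w-z\|^2}{2\eta}. \tag{2}
$$

Put $g=\nabla_zs(x)$ and $d=z^+-z$. For ISTA, $z^+=\mathrm{prox}_{\eta\mathcal R}(z-\eta g)$. For PGD, $z^+$ is the projection of $z-\eta g$ onto $\overline{\mathfrak Z}$, which equals the projection onto $\mathfrak Z$ whenever the latter exists. The step size rules of [1] are as follows.

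*a) Fixed step.* Take $0<\eta<2/L$ for PGD and $0<\eta\le1/L$ for ISTA, where $L$ bounds $\|\nabla_z^2s\|$ on $S$. The Lipschitz constant in [1] is obtained as such a bound on the convex hull of $S$, so it qualifies.

*b) Backtracking.* Take the largest $\eta\le1$ that passes the test

$$
F(u,z^+)-F(u,z)\le\alpha\langle g,d\rangle\qquad\text{(PGD)}, \tag{3}
$$

$$
f(u,z^+)-f(u,z)\le\langle g,d\rangle+\frac{\|d\|^2}{2\eta}\qquad\text{(ISTA)}, \tag{4}
$$

where $\alpha\in(0,1/2]$ is fixed. The search may run over $(0,1]$ or over a grid $\{1,\beta,\beta^2,\dots\}$ with $0<\beta<1$. In either case, if all steps up to some $\sigma\le1$ pass, then the accepted step is at least a fixed positive multiple of $\sigma$.

### B. Convergence of G-CG-LS

We keep the labels that [1] gives to its assumptions:

- $(\mathcal A1)$ $\mathcal R$ is bounded below and tends to infinity as any coordinate does.
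- $(\mathcal A2)$ $\mathcal R$ is convex.
- $(\mathcal A3)$ $\mathcal R$ is of class $C^2$ on $\mathfrak Z$.

**Theorem 1.** *Assume $(\mathcal A2)$ if the scale steps use ISTA, and $(\mathcal A3)$ if they use PGD. Under either step size rule, every limit point of $\{x_k\}$ is a stationary point of $F$.*

This is [1, Thm. 2] with the hypothesis $(\mathcal A1)$ omitted. The definition of stationarity and the complete proof are in the Appendix.

Only the first scale step of each iteration is examined in the limit. The remaining updates matter only because they do not raise the cost and they restore $\nabla_uf=0$. This is the classical idea of a spacer step [2], [12]. The quantity $F(x)+\min_wQ_\eta(w;x)$, which is implicit in our comparison, is the forward-backward envelope studied in [13].

Several stages of the earlier proofs disappear. Unlike [1], we do not sum squared displacements. Unlike [1] and [5], we do not extract convergent step sizes, follow the inner iterates to their limits, or pass a limit through an update map. Unlike [6], we need no limiting analysis of rejected trial points and no proof that the values of the nonsmooth term converge. In [9], block updates and Armijo steps each receive a separate, longer proof. Here the single-block argument covers both.

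For ISTA, convexity of $\mathcal R$ enters only at the end of the proof, so we also obtain the following.

**Corollary 2.** *Let $\mathcal R$ be lower semicontinuous and bounded below, but possibly nonconvex, and let ISTA select any minimizer of (2). Under either step size rule, every limit point $x^*$ satisfies $\nabla_uf(x^*)=0$ and, for some $\tau>0$,*

$$
\mathcal R(w)\ge\mathcal R(z^*)-\langle\nabla_zf(x^*),w-z^*\rangle-\frac{\|w-z^*\|^2}{2\tau}\qquad\text{for all }w\in\mathfrak Z.
$$

This property is called proximal stationarity. For single-block methods, conclusions of this type appear in [7], [8], [13], [14].

In the setting of Corollary 2 the displacements need not vanish. Take $n=m=J=1$, $A=P_u=1$, and $y=5/2$. Let $\mathcal R(1/2)=0$, $\mathcal R(2)=15/8$, and $\mathcal R=3$ elsewhere on $[0,\infty)$. Then $\mathcal T(1/2)=\mathcal T(2)=1$, and the step $\eta=1$ passes (4). The update minimizes $\frac12(w-5/2)^2+\mathcal R(w)$, whose minimizers are $1/2$ and $2$, so $z_k$ may alternate between them forever. The comparison argument thus applies where one based on vanishing displacements cannot.

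## IV. Conclusion and Future Work

Stationarity of the limit points of G-CG-LS follows from one inequality for one scale step per iteration. The proof is unchanged if $J$ varies between iterations, or if the scale steps after the first are replaced by arbitrary updates that do not increase the cost. In particular, learned updates may be inserted if they are accepted only when the cost does not rise.

Like the proof in [1], ours concerns the exact Tikhonov update. A natural next question is which inexact updates, such as the accelerated gradient approximation that [1] uses for large images, admit an equally short analysis.

## V. Appendix

**Definition 1.** A point $x^*=(u^*,z^*)\in\mathbb R^n\times\mathfrak Z$ is *stationary* if $\nabla_uf(x^*)=0$ and

$$
\langle\nabla_zs(x^*),w-z^*\rangle+h(w)-h(z^*)\ge0\qquad\text{for all }w\in\mathfrak Z. \tag{5}
$$

For PGD, this says that $\langle\nabla F(x^*),x-x^*\rangle\ge0$ for all feasible $x$. For ISTA, it says that $0\in\nabla f(x^*)+\{0\}\times\partial\mathcal R(z^*)$. These give the two optimality conditions in [1, Def. 1].

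### A. Scale Step Bound

**Lemma 1.** *Under the hypotheses of Theorem 1, let $B\subseteq S$ be bounded. There exist $\kappa,\tau>0$ such that the scale step from any $x=(u,z)\in B$ satisfies*

$$
F(u,z^+)-F(u,z)\le\kappa\,Q_\tau(w;x)\qquad\text{for all }w\in\mathfrak Z. \tag{6}
$$

*Proof.* If $\eta\ge\tau$, then $Q_\eta(z^+;x)\le Q_\eta(w;x)\le Q_\tau(w;x)$. It therefore suffices to show that, on $B$, the step size is bounded away from zero and

$$
F(u,z^+)-F(u,z)\le\kappa\,Q_\eta(z^+;x). \tag{7}
$$

*ISTA.* Adding $\mathcal R(z^+)-\mathcal R(z)$ to both sides of (4) gives (7) with $\kappa=1$. Since

$$
f(u,z^+)-f(u,z)=\langle g,d\rangle+\tfrac12\|A_ud\|^2,
$$

test (4) holds whenever $\eta\|A_u\|^2\le1$. The fixed step meets this condition because $\|A_u\|^2=\|\nabla_z^2f(x)\|\le L$. The backtracking step is bounded away from zero because $\|A_u\|$ is bounded on $B$.

*PGD.* The function $t\mapsto Q_\eta(z+td;x)$ attains its minimum over $[0,1]$ at $t=1$, so its derivative there is nonpositive. Thus

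$$
\|d\|^2\le-\eta\langle g,d\rangle,\qquad\text{and hence}\qquad\|d\|\le\eta\|g\|. \tag{8}
$$

Let $M$ bound $\|\nabla_z^2F\|$ on the part of the segment from $(u,z)$ to $(u,z^+)$ that lies in $S$. We claim that

$$
F(u,z^+)-F(u,z)\le(1-\eta M/2)\langle g,d\rangle\qquad\text{if }\eta M<2. \tag{9}
$$

The segment is not yet known to stay in $S$, so we use a standard first-exit argument. Assume $d\ne0$ and put $\phi(t)=F(u,z+td)-F(u,z)$, a continuous function from $[0,1]$ to $(-\infty,\infty]$.$^\dagger$ Since $\phi'(0)=\langle g,d\rangle<0$, there is a largest $t\in(0,1]$ such that $\phi\le0$ on $[0,t]$. That part of the segment lies in $S$, so Taylor's theorem and (8) give

$$
\phi(t)\le t\langle g,d\rangle+\tfrac12Mt^2\|d\|^2\le t(1-\eta M/2)\langle g,d\rangle<0.
$$

Continuity and maximality force $t=1$, which proves (9).

Because $\langle g,d\rangle\le Q_\eta(z^+;x)$, inequality (7) now follows from (9) with $\kappa=1-\eta L/2$ for the fixed step, and from (3) with $\kappa=\alpha$ for backtracking.

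It remains to bound the backtracking step. The gradient is bounded on the compact set $\overline B\subseteq S$, so by (8) all trial segments from $B$ with $\eta\le1$ lie in one closed ball. Let $M\ge1$ bound $\|\nabla_z^2F\|$ on the compact intersection of this ball with $S$. By (9) and $\alpha\le1/2$, every $\eta\le1/M$ passes (3). ∎

$^\dagger$ This is immediate if $\mathfrak Z$ is closed. In general, $\mathcal R$ is lower semicontinuous, so only upper semicontinuity at points $v\in\mathfrak Z$ needs checking. The closed set $\{\mathcal R\le\mathcal R(v)+\epsilon\}$ contains all points of $\mathfrak Z$ in some open ball about $v$, and hence all points of $\overline{\mathfrak Z}$ in that ball.

### B. Theorem 1 Details

*Proof of Theorem 1.* Taking $B=\{x\}$ and $w=z$ in (6) shows that a scale step from $S$ does not increase $F$. Neither does the Tikhonov update. Hence all iterates, including the inner ones, lie in $S$, and $F(x_k)$ is nonincreasing.

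Let $x_k\to x^*$ along an infinite index set $\mathcal K$. Then $x^*\in S$, and $\nabla_uf(x^*)=0$ because $\nabla_uf(x_k)=0$ for every $k$. Lower semicontinuity gives $\lim_kF(x_k)\ge F(x^*)>-\infty$, so $F(x_{k+1})-F(x_k)\to0$.

Apply Lemma 1, with $B=\{x_k:k\in\mathcal K\}$, to the first scale step from $x_k$. The rest of the iteration does not increase $F$, so

$$
F(x_{k+1})-F(x_k)\le\kappa\,Q_\tau(w;x_k)\qquad\text{for all }k\in\mathcal K,\ w\in\mathfrak Z.
$$

The function $Q_\tau(w;\cdot)$ is upper semicontinuous on $S$, since $\nabla_zs$ is continuous and $h$ is lower semicontinuous. Letting $k\to\infty$ in $\mathcal K$ yields

$$
Q_\tau(w;x^*)\ge0\qquad\text{for all }w\in\mathfrak Z. \tag{10}
$$

Replace $w$ by $z^*+t(w-z^*)$ with $0<t\le1$, use the convexity of $h$, and divide by $t$:

$$
0\le\langle\nabla_zs(x^*),w-z^*\rangle+h(w)-h(z^*)+\frac{t}{2\tau}\|w-z^*\|^2.
$$

Letting $t\to0$ gives (5). ∎

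### C. Corollary 2 Details

*Proof of Corollary 2.* The model (2) is lower semicontinuous and coercive in $w$, so it has a minimizer. Neither the ISTA part of Lemma 1 nor the proof of Theorem 1 through (10) uses convexity. These give $\nabla_uf(x^*)=0$ and (10), which is the stated inequality. ∎
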